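\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Bulk Convergence Rates\\ for Ensembles of Classical Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Cai's rates of convergence for the eigenangles of Haar-distributed matrices. For a Borel set $A\subset[-s,s]$ with $2s<N$, we compare the number of bulk-scaled eigenangles in $A$ with the corresponding count for the sine point process. Their $L^1$-Wasserstein distance is at most $C|A|s/(N(N-2s))$ for the unitary group, and at most $C|A|/(N-2s)$ for the orthogonal and symplectic ensembles. Once the bulk scaling is undone, $N$ enters the kernels only through phases, which do not affect the trace norm, and the fundamental theorem of calculus yields both bounds. We also show that the orders $N^{-2}$ and $N^{-1}$ are attained for $A=[0,\frac14]$.
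\end{abstract}

\section{Introduction}

At the scale of their mean spacing, the bulk eigenangles of a random unitary, orthogonal or symplectic matrix approach the sine point process as the dimension grows \cite{Meckes}. Cai \cite{Cai} measured the speed of this convergence through the number of points in a bounded set, and obtained the order $N^{-2}$ in the unitary case and $N^{-1}$ in the others. We derive both rates from one elementary estimate.

We write $\mathbb{U}_N$, $\mathbb{SO}_N$ and $\mathbb{SP}_{2N}$ for the \textbf{unitary}, \textbf{special orthogonal} and \textbf{compact symplectic} groups, each with its Haar probability measure. The coset $\mathbb{SO}_N^-$ of orthogonal matrices with determinant $-1$ carries the Haar measure of the orthogonal group conditioned on that coset. A Haar-distributed element of $\mathbb{U}_N$ is called a \textbf{CUE} matrix. Its \textbf{nontrivial eigenangles} are all the $\theta\in[0,2\pi)$ for which $e^{i\theta}$ is an eigenvalue. In the other ensembles, where the spectrum is symmetric under conjugation, only the angles in $(0,\pi)$ are called nontrivial.

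A point process on $\mathbb{R}$ is \textbf{determinantal} with kernel $K$ when its $n$-point correlation function with respect to Lebesgue measure is $\det(K(x_i,x_j))_{i,j=1}^n$ for every $n$. The \textbf{sine point process} has kernel
\[
K_{Sine}(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}.
\]
Throughout, removable singularities are filled in by continuity. The kernels of the matrix ensembles are classical.

\begin{proposition}[{\cite[Proposition 3.9]{Meckes}}]\label{kernels}
Put $S_M(\theta)=\sin(M\theta/2)/\sin(\theta/2)$. In each ensemble the nontrivial eigenangles form a determinantal point process. For a CUE matrix $C_N\in\mathbb{U}_N$ the kernel is $K_{C_N}(\theta,\varphi)=\frac1{2\pi}S_N(\theta-\varphi)$. For a Haar-distributed matrix $H_N$ from the table below it is
\[
K_{H_N}(\theta,\varphi)=\frac1{2\pi}\bigl(S_M(\theta-\varphi)+\sigma S_M(\theta+\varphi)\bigr),\qquad M=2N+\varepsilon.
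\]
\begin{center}
\begin{tabular}{cccccc}
\hline
 & $\mathbb{SO}_{2N}$ & $\mathbb{SO}^-_{2N}$ & $\mathbb{SO}_{2N+1}$ & $\mathbb{SO}^-_{2N+1}$ & $\mathbb{SP}_{2N}$\\
\hline
$\varepsilon$ & $-1$ & $-1$ & $0$ & $0$ & $1$\\
$\sigma$ & $1$ & $-1$ & $-1$ & $1$ & $-1$\\
\hline
\end{tabular}
\end{center}
\end{proposition}

The $L^1$-Wasserstein distance $W_1(X,Y)$ between two integer-valued random variables is the infimum of $\mathbb{E}|X-Y|$ over all their couplings.

Meckes and Meckes \cite[Corollary 6]{MM} obtained the rate $N^{-3/2}$ in $W_1$ for the CUE. They also remarked that a trace norm estimate for the difference of the kernels could improve it. The reduction to the trace norm is stated in \cite[Lemma 1.1]{CT}, and Cai \cite{Cai} supplied the estimate. His proof expands $\csc$, $\cot$ and $\tan$ in series, splits each term into rank-one operators by the binomial theorem, and controls the coefficients through Bernoulli numbers and Stirling's formula.

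We keep the reduction to the trace norm, which we reprove, and we also use rank-one operators. No expansion is needed, however. In the unscaled variables, the difference of the kernels consists of at most two \emph{fixed} smooth kernels multiplied by phases. It therefore suffices to bound the trace norm of a fixed smooth kernel on a short interval. For this we use a quantitative form of the classical argument that a $C^1$ kernel is trace class; see \cite[Section 2]{Bornemann}. The unitary rate is faster because its smooth kernel vanishes at the origin.

\section{Statement of the results}

The bulk-scaled eigenangle processes live on $[-\frac N2,\frac N2]$ and have kernels
\[
K^{Bulk}_{C_N}(x,y)=\tfrac{2\pi}{N}K_{C_N}\bigl(\tfrac{2\pi x}{N}+\pi,\tfrac{2\pi y}{N}+\pi\bigr),\qquad
K^{Bulk}_{H_N}(x,y)=\tfrac{\pi}{N}K_{H_N}\bigl(\tfrac{\pi x}{N}+\tfrac\pi2,\tfrac{\pi y}{N}+\tfrac\pi2\bigr).
\]
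Given a Borel set $A$ of Lebesgue measure $|A|$, let $\cN^{Bulk}_{C_N}$, $\cN^{Bulk}_{H_N}$ and $\cN_{Sine}$ be the numbers of points of the respective processes in $A$. The letter $C$ denotes an absolute constant.

\begin{theorem}\label{thmU}
Let $C_N$ be a CUE matrix. For every $N\ge1$, $0<s<N/2$ and Borel set $A\subset[-s,s]$,
\begin{equation}\label{mainU}
W_1(\cN^{Bulk}_{C_N},\cN_{Sine})\le\frac{C|A|s}{N(N-2s)}\le\frac{8CN^2s^2}{N^4-16s^4}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thmO}
Let $H_N$ be Haar-distributed in $\mathbb{SO}_{2N}$, $\mathbb{SO}^-_{2N}$, $\mathbb{SO}_{2N+1}$, $\mathbb{SO}^-_{2N+1}$ or $\mathbb{SP}_{2N}$. For every $N\ge1$, $0<s<N/2$ and Borel set $A\subset[-s,s]$,
\begin{equation}\label{mainO}
W_1(\cN^{Bulk}_{H_N},\cN_{Sine})\le\frac{C|A|}{N-2s}.
\end{equation}
In particular, the distance is at most $4Cs/N$ as soon as $N\ge4s$.
\end{theorem}

These statements contain Theorems 2.1 and 2.2 of \cite{Cai}, which assume $2s<N$ and that $N$ is sufficiently large. The first needs no largeness assumption, and for the bound of order $s/N$ in the second, $N\ge4s$ is enough.

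The following complement is not used in the proofs of the theorems. Part (i) confirms the conjecture in \cite{Cai} that the powers of $N$ are optimal. Part (ii) shows that the threshold on $N$ for the bound of order $s/N$ has to depend on $s$, since $s/N<\frac12$ throughout the range $2s<N$.

\begin{proposition}\label{sharp}
Let $C_N$ and $H_N$ be as above.
\begin{enumerate}
\item[(i)] For $A=[0,\frac14]$, both $N^2W_1(\cN^{Bulk}_{C_N},\cN_{Sine})$ and $NW_1(\cN^{Bulk}_{H_N},\cN_{Sine})$ have a positive lower limit as $N\to\infty$.
\item[(ii)] For $A=[-s,s]$, we have $\sup_{0<s<N/2}W_1(\cN^{Bulk}_{H_N},\cN_{Sine})\to\infty$ as $N\to\infty$.
\end{enumerate}
\end{proposition}

\section{Proof of the Results}

\subsection{Decomposition of Operators}

For a bounded Borel set $E$, let $\|K\|_{1,E}$ be the trace norm of the operator $\cK$ on $L^2(E)$ with kernel $K$. Each of our determinantal kernels is the continuous kernel of an orthogonal projection, so its operator on $L^2(E)$ is positive and trace class.

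We quote one fact about such processes \cite[Theorem 7]{HKPV}: if $\cK$ is self-adjoint and trace class, the number of points in $E$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $\cK$. It leads to the known reduction \cite[Lemma 1.1]{CT}. The proof combines the coupling of \cite{MM} with the standard proof of Lidskii's trace norm inequality.

\begin{lemma}\label{coupling}
Let $X$ and $Y$ count the points in $E$ of determinantal processes whose kernels $K$ and $L$ define positive trace class operators on $L^2(E)$. Then $W_1(X,Y)\le\|K-L\|_{1,E}$.
\end{lemma}

\begin{proof}
List the eigenvalues of $\cK$ and $\cL$ in decreasing order as $(p_j)$ and $(q_j)$, padded with zeros. With independent uniform variables $\xi_j$ on $[0,1]$, the sums $\sum_j\mathbf 1_{\{\xi_j\le p_j\}}$ and $\sum_j\mathbf 1_{\{\xi_j\le q_j\}}$ couple $X$ and $Y$. The operator $\mathcal T=\frac12(\cK+\cL+|\cK-\cL|)$ dominates $\cK$ and $\cL$, so its eigenvalues satisfy $t_j\ge\max(p_j,q_j)$ by the min-max principle. Hence
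\[
W_1(X,Y)\le\sum_j|p_j-q_j|\le\sum_j(2t_j-p_j-q_j)=\tr|\cK-\cL|.\qedhere
\]
\end{proof}

The next lemma is the only estimate that the two theorems require.

\begin{lemma}\label{key}
Let $g$ be meromorphic near $[-1,1]$, with no pole in $(-1,1)$ and at most simple poles at $\pm1$. There is a constant $C_g$, depending only on $g$, such that for all $0<r<\frac12$, Borel sets $E\subset[-r,r]$, real $\omega$, complex $z$ with $|z|=1$, and either choice of sign,
\[
\Bigl\|\im\bigl[z\,e^{i\omega(x\pm y)}g(x\pm y)\bigr]\Bigr\|_{1,E}\le|E|\Bigl(|g(0)|+\frac{C_g\,r}{1-2r}\Bigr).
\]
\end{lemma}

\begin{proof}
Conjugating a kernel preserves its singular values, so taking the imaginary part does not increase the trace norm. Multiplication by $ze^{i\omega x}$ and by $e^{\pm i\omega y}$ is unitary. It therefore suffices to bound $\|g(x\pm y)\|_{1,E}$.

Let $\chi_t(x)$ equal $1$ if $0<t<x$, $-1$ if $x<t<0$, and $0$ otherwise. The fundamental theorem of calculus gives
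\begin{equation}\label{ftc}
g(x\pm y)=g(\pm y)+\int_{-r}^{r}\chi_t(x)\,g'(t\pm y)\,dt.
\end{equation}
The first term and the integrand are kernels of the form $a(x)b(y)$, whose trace norm is $\|a\|_{L^2(E)}\|b\|_{L^2(E)}\le|E|\sup|a|\sup|b|$. The integrand is bounded and continuous in trace norm for $t\ne0$, so the triangle inequality applies to the integral.

Since $g'$ has at most double poles at $\pm1$, there is a constant $B$ with $|g'(u)|\le w(|u|)$ on $(-1,1)$, where $w(u)=B(1-u)^{-2}$. For $|y|,|t|\le r$ we thus have $|g(\pm y)|\le|g(0)|+\int_0^rw$ and $|g'(t\pm y)|\le w(r+|t|)$. Now \eqref{ftc} yields
\[
\|g(x\pm y)\|_{1,E}\le|E|\Bigl(|g(0)|+\int_0^rw+2\int_r^{2r}w\Bigr)\le|E|\Bigl(|g(0)|+\frac{4Br}{1-2r}\Bigr).\qedhere
\]
\end{proof}

To apply the lemmas, we undo the bulk scaling by dividing every point of every process by $N$. A kernel $K$ becomes $\widetilde K(x,y)=NK(Nx,Ny)$, and the count in $A$ becomes the count in $E=A/N$. Thus
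\begin{equation}\label{scale}
E\subset[-r,r],\qquad r=\frac sN<\frac12,\qquad |E|=\frac{|A|}N,\qquad \widetilde K_{Sine}(x,y)=\frac{\sin\pi N(x-y)}{\pi(x-y)}.
\end{equation}

\subsection{CUE bulk}

\begin{proof}[Proof of Theorem \ref{thmU}]
By Proposition \ref{kernels}, $\widetilde K^{Bulk}_{C_N}(x,y)=\sin\pi N(x-y)/\sin\pi(x-y)$. Hence
\[
\widetilde K^{Bulk}_{C_N}-\widetilde K_{Sine}=\im\bigl[e^{i\pi N(x-y)}f(x-y)\bigr],\qquad f(u)=\frac1{\sin\pi u}-\frac1{\pi u}.
\]
The poles at $0$ cancel and $f$ is odd, so $f(0)=0$. The poles at $\pm1$ are simple. Lemmas \ref{coupling} and \ref{key} give
\[
W_1(\cN^{Bulk}_{C_N},\cN_{Sine})\le\frac{C_f|E|r}{1-2r}=\frac{C_f|A|s}{N(N-2s)}.
\]
The second inequality in \eqref{mainU} follows from $|A|\le2s$ and $N^4-16s^4\le4N^3(N-2s)$.
\end{proof}

\subsection{Other ensembles}

\begin{proof}[Proof of Theorem \ref{thmO}]
By Proposition \ref{kernels},
\begin{equation}\label{KH}
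\widetilde K^{Bulk}_{H_N}(x,y)=\frac{\sin\frac{\pi M}{2}(x-y)}{2\sin\frac\pi2(x-y)}+\sigma\,\frac{\sin\frac{\pi M}{2}(x+y+1)}{2\cos\frac\pi2(x+y)}.
\end{equation}
As $M=2N+\varepsilon$, this means that
\[
\widetilde K^{Bulk}_{H_N}-\widetilde K_{Sine}=\im\bigl[e^{i\pi N(x-y)}g_\varepsilon(x-y)\bigr]+\im\bigl[\sigma i^Me^{i\pi N(x+y)}h_\varepsilon(x+y)\bigr],
\]
where
\[
g_\varepsilon(u)=\frac{e^{i\varepsilon\pi u/2}}{2\sin(\pi u/2)}-\frac1{\pi u},\qquad h_\varepsilon(u)=\frac{e^{i\varepsilon\pi u/2}}{2\cos(\pi u/2)}.
\]
The poles at $0$ cancel again, so $g_\varepsilon$ has no pole in $[-1,1]$. The only poles of $h_\varepsilon$ there are simple ones at $\pm1$. Neither function depends on $N$, and $\varepsilon$ takes three values. Lemmas \ref{coupling} and \ref{key} therefore give, with an absolute constant $C$,
\[
W_1(\cN^{Bulk}_{H_N},\cN_{Sine})\le C|E|\Bigl(1+\frac r{1-2r}\Bigr)\le\frac{C|E|}{1-2r}=\frac{C|A|}{N-2s}.
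\]
If $N\ge4s$, then $N-2s\ge N/2$, and $|A|\le2s$ gives the last assertion.
\end{proof}

\subsection{Sharpness}

For the CUE we use the probability that $A$ contains no point. Corrections of order $N^{-2}$ to such probabilities are well known; see \cite{BFM}.

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) Let $A=[0,\frac14]$, $K=K^{Bulk}_{C_N}$ and $L=K_{Sine}$. On $A^2$ we have $K\ge L>0$ pointwise, so $\tr\cK^m\ge\tr\cL^m$ for all $m\ge1$. Both operators have trace $\frac14$. By the Bernoulli representation,
\[
P:=\mathbb P(\cN^{Bulk}_{C_N}=0)=\prod_j(1-p_j)=\exp\Bigl(-\sum_{m\ge1}\frac{\tr\cK^m}{m}\Bigr),\qquad P\ge1-\sum_jp_j=\frac34.
\]
The same formula with $\cL$ gives $Q:=\mathbb P(\cN_{Sine}=0)$. Keeping only the term $m=2$ in $\log(Q/P)$, we obtain
\[
W_1(\cN^{Bulk}_{C_N},\cN_{Sine})\ge Q-P\ge P\log\frac QP\ge\frac38\iint_{A^2}(K^2-L^2)\,dx\,dy.
\]
Since $\sin^{-2}v-v^{-2}\to\frac13$ as $v\to0$, we have $N^2(K^2-L^2)\to\frac13\sin^2\pi(x-y)$ pointwise. Fatou's lemma proves the first claim.

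For $H_N$, the distance is at least the absolute difference of the means. By \eqref{KH}, uniformly on $A$,
\[
2N\bigl(K^{Bulk}_{H_N}(x,x)-1\bigr)=\varepsilon+\sigma\sin\bigl(\tfrac{\pi M}2+2\pi x\bigr)+O(N^{-1}).
\]
The integral over $A$ is $\frac\varepsilon4\pm\frac1{2\pi}+O(N^{-1})$, which stays away from zero for $\varepsilon\in\{-1,0,1\}$.

(ii) Fix $N$ and let $s\uparrow N/2$. Then $\cN^{Bulk}_{H_N}$ increases to the number $n\in\{N-1,N\}$ of nontrivial eigenangles, and $\cN_{Sine}$ increases to the number $Y_N$ of sine points in $(-\frac N2,\frac N2)$. The distance therefore tends to $\mathbb E|Y_N-n|$. By the Costin--Lebowitz theorem \cite{CL}, $\pi(Y_N-N)/\sqrt{\log N}$ converges in law to a standard Gaussian, so $\mathbb E|Y_N-n|\to\infty$.
\end{proof}

\end{document}
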